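# The long-horizon limit of minimum-fuel control with variational integrators for quasi-convex integrable systems

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Variational integrators are used in trajectory optimization because their free trajectories remain qualitatively correct for exponentially long times. In this paper we determine what becomes of this property when an optimizer chooses the forces. We consider minimum-fuel transfers for fully actuated, analytic, integrable and quasi-convex mechanical systems, discretized by a symplectic method of order $\nu\ge2$ with step $h$. For horizons $1\ll T\ll h^{-\nu}$ the discrete optimal cost converges to the true long-horizon cost, a Finsler distance $d$. For $h^{-\nu}\ll T\le\exp(h^{-\gamma})$, with a fixed $\gamma>0$ and a generic leading error term, it converges to a second explicit distance $d^\sharp\le d$, which depends neither on the integrator nor on its order. The optimizer obtains the saving by sliding along resonances created by the discretization. The lower bound $d^\sharp$ needs no genericity and is a sharp form of Nekhoroshev's theorem for controlled trajectories. For a cubic potential with convex dynamics, we prove that the variational midpoint model reports less than half of the true minimal fuel for all small $h$ and all horizons beyond a constant times $h^{-2}$.**

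## I. INTRODUCTION

An optimization-based controller returns a trajectory of a discrete model, and its guarantees refer to that model. Lishkova and Cannon [1] therefore combine tube-based successive convexification with a variational integrator [2]. They argue that the exponentially long accuracy of such integrators should benefit fuel and energy optimization. Ober-Blöbaum, Junge and Marsden [3] had earlier raised the question of long-time behaviour for manoeuvres such as low-thrust transfers.

Without control the expectation is justified. A symplectic method follows a modified Hamiltonian up to exponentially small errors [4], [5], and for nondegenerate integrable systems it preserves most invariant tori [6]. With control, convergence results are available on a fixed horizon [3], [7]. Chyba, Hairer and Vilmart [8] studied the state-costate equations and found that the benefit of symplectic integration depends on the problem. These results do not determine the optimal cost when the horizon grows as the step shrinks. The difficulty is that an optimizer can seek out the small set on which the model is qualitatively wrong, and then stay there.

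In this paper we find the limit of the minimal fuel for fully actuated, analytic, quasi-convex integrable systems. The true long-horizon cost is a Finsler distance $d$ between invariant tori, comparable to the metrics of averaged control systems [9]. We prove that the discrete cost converges to $d$ while $Th^\nu\to0$. Beyond this range, and up to exponentially long horizons, a generic symplectic model converges to another distance $d^\sharp$. The two agree only under a special geometric condition on the actuators. Thus for these systems and generic models, symplecticity keeps the cost comparable to the true one, but the limit is wrong whenever that condition fails along the cheapest route.

The main step is a lower bound on the fuel needed to move the actions of a nearly integrable system (Section III-A). Nekhoroshev's theorem [10] says that they hardly move without fuel. It cannot simply be applied between thrusts, because their number is unlimited. We use the classical resonant normal forms and confinement by energy [10]–[13]. The new ingredients are a test function projected along the resonances, and resonance zones whose widths are chosen according to where the trajectory spends its fuel.

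In the second part of the paper (Section IV) we construct controls that attain the bound. Their mechanism is related to capture into resonance [14] and autoresonance [15]; controllability of twist maps by small inputs is studied in [16]. To our knowledge, the metric $d^\sharp$ and its identification as the limiting cost are new. Section V proves a gap of more than a factor of two for the midpoint model of [1], applied to a system that satisfies the convexity assumption of that paper.

## II. PROBLEM FORMULATION

Consider a system with state $x=(q,p)\in\mathbb R^{2n}$, $n\ge2$, and dynamics

$$\dot q=H_p(q,p),\qquad \dot p=-H_q(q,p)+u,\qquad \|u\|\le\bar u. \tag{1}$$

Here $H$ is real analytic, $H_{pp}$ is positive definite, $\bar u>0$, and $\|\cdot\|$ is any norm. We write $X_H$ for the Hamiltonian vector field and $|\cdot|$ for the Euclidean norm. The letters $c,C$ denote positive constants independent of the step, which may change from line to line.

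*Assumption 1:* There are a bounded open convex set $D\subset\mathbb R^n$ and analytic action-angle coordinates $(I,\theta)$ on a neighbourhood of $\bar D\times\mathbb T^n$ in which $H=H_0(I)$. On $\bar D$ the frequency $\omega=\nabla H_0$ is nonzero, and $S=\nabla^2H_0$ is definite on $\omega^\perp$ (quasi-convexity).

*Assumption 2:* The discrete model is

$$x_{i+1}=\Phi_h(x_i,u_i)=x_i+h\big(X_H(x_i)+(0,u_i)\big)+h^2R(x_i,u_i,h), \tag{2}$$

with $R$ smooth up to $h=0$. For some integer $\nu\ge2$, the map $\Phi_h(\cdot,0)$ differs by $O(e^{-c/h})$ from the time-$h$ flow of

$$\tilde H=H_0+\varepsilon f_h,\qquad \varepsilon=h^\nu. \tag{3}$$

The functions $f_h$ are real analytic and converge uniformly, on a fixed complex neighbourhood of $\bar D\times\mathbb T^n$, to a bounded function $f$.

Property (3) is the conclusion of backward error analysis for symplectic methods of order $\nu$ with an analytic generating function [4], [5, Secs. IX.3 and IX.7]. It covers the usual variational integrators, explicit or implicit. We call $f$ the leading error term.

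The discrete minimal fuel is

$$J_h(x,y;T)=\inf\Big\{h\sum_{i<N}\|u_i\|:\ x_0=x,\ x_N=y,\ Nh\le T,\ \|u_i\|\le\bar u,\ I(x_i)\in D\Big\}.$$

We define $J(x,y;T)$ in the same way for (1), with cost $\int\|u\|\,dt$.

The action changes available from one unit of fuel form the set

$$B(I)=\operatorname{co}\{\partial_pI(I,\theta)\,u:\ \theta\in\mathbb T^n,\ \|u\|\le1\}.$$

*Lemma 1:* On every torus, the matrix $\partial_pI=(\partial_\theta q)^T$ is invertible at some point.

*Proof* See the Appendix. □

Hence $B(I)$ is the unit ball of a norm that depends continuously on $I$. Let $d$ be the associated length distance on $D$.

For a subspace $L\subset\omega(I)^\perp$, let $P_L(I)$ be the projection with kernel $L$ and range $\{v:\ell^TS(I)v=0\text{ for all }\ell\in L\}$. For a line $L=\mathbb R\kappa$ it is

$$P_\kappa w=w-\frac{\kappa^TSw}{\kappa^TS\kappa}\,\kappa .$$

Define

$$B^\sharp(I)=\operatorname{co}\Big(B(I)\cup\bigcup_{0\ne\kappa\perp\omega(I)}P_\kappa(I)B(I)\Big), \tag{4}$$

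and let $d^\sharp$ be the length distance on $D$ with these unit balls. They are continuous in $I$, and $cd\le d^\sharp\le d$. If $\kappa=w-P_Lw$ is nonzero, then $P_Lw=P_\kappa w$. Therefore

$$P_LB\subset B^\sharp\quad\text{for every subspace }L\subset\omega^\perp. \tag{5}$$

We use two standard facts about such distances.

**(F1)** Suppose $\varphi$ is locally Lipschitz and $d\varphi\le1$ on the unit ball at almost every point. Then the increase of $\varphi$ along a $C^1$ curve is at most the length of the curve. This follows by mollification in charts, and also holds on a submanifold.

**(F2)** For $a,b\in D$ and $\eta>0$ there is a smooth $\varphi$ on a neighbourhood of $\bar D$ with

$$d\varphi\le1+\eta\ \text{ on }B^\sharp(I),\qquad \varphi(b)-\varphi(a)\ge d^\sharp(a,b)-\eta.$$

To obtain it, compose $d^\sharp(a,\cdot)$ with a slight contraction of the convex set $D$, and mollify. The same holds for $B$ and $d$.

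For a primitive vector $k\in\mathbb Z^n$, let $\Sigma_k=\{I\in D:k\cdot\omega(I)=0\}$. By quasi-convexity, $\Sigma_k$ is empty or an analytic hypersurface, and $P_k$ projects onto its tangent space. Let $U_k(I,\psi)$ be the mean of $f(I,\cdot)$ over $\{\theta:k\cdot\theta=\psi\}$.

We call $k$ *active* if $U_k(I,\cdot)$ is nonconstant for almost every $I\in\Sigma_k$. We call $f$ *rich* if the directions of the active vectors are dense in the unit sphere. Proposition 4 shows that richness is generic.

## III. LIMIT OF THE OPTIMAL COST

*Theorem 1:* Let Assumptions 1 and 2 hold, and put

$$\beta=\frac1{80n(n+3)},\qquad \gamma=\min\{\tfrac12,\nu\beta\}.$$

Fix states $x,y$ with actions $a,b\in D$, and horizons $T_h\to\infty$ as $h\to0$.

(a) $J(x,y;T)\ge d(a,b)$ for all $T$, and $J(x,y;T)\to d(a,b)$ as $T\to\infty$.

(b) If $h^\nu T_h\to0$, then $J_h(x,y;T_h)\to d(a,b)$.

(c) If $T_h\le\exp(h^{-\gamma})$, then $\liminf J_h(x,y;T_h)\ge d^\sharp(a,b)$.

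(d) If $f$ is rich, $h^\nu T_h\to\infty$ and $T_h\le\exp(h^{-\gamma})$, then

$$J_h(x,y;T_h)\to d^\sharp(a,b).$$

The proof is completed in Section IV-C.

*Remark 1:* The distance $d^\sharp$ is determined by $H$, $D$ and the fuel norm. Raising the order postpones the transition at $T\approx h^{-\nu}$, but leaves the limit unchanged. Since $\omega\cdot P_\kappa w=\omega\cdot w$, the energy obtainable from a unit of fuel is represented correctly. The error lies in how that energy is distributed among the actions.

*Remark 2:* The distances $d$ and $d^\sharp$ coincide on $D$ exactly when $P_\kappa B\subset B$ for all $I$ and $\kappa$. For $n\ge3$ this forces every slice $\{w\in B:\omega\cdot w=\text{const}\}$ to be a round ball for the definite form $\pm S$. Indeed, on the plane of a slice the $P_\kappa$ are the orthogonal projections onto all hyperplanes through one point. A long product of projections onto nearby hyperplanes turns a given vector in any direction with arbitrarily small loss of length.

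### A. A Nekhoroshev theorem with control

The lower bound holds for any analytic perturbation, numerical or physical.

*Theorem 2:* Let Assumption 1 hold. Let $\tilde H=H_0+\varepsilon f_\varepsilon$, where the $f_\varepsilon$ are real analytic and uniformly bounded on a fixed complex neighbourhood of $\bar D\times\mathbb T^n$. Consider absolutely continuous paths satisfying

$$dx=X_{\tilde H}(x)\,dt+\xi\,d\mu, \tag{6}$$

where time $t$ and fuel $\mu$ are nondecreasing absolutely continuous functions of the path parameter. Assume, uniformly as $\varepsilon\to0$, that

- $\xi$ is bounded, and its action component is within $o(1)$ of $B(I)$;
- the actions stay within $o(1)$ of $D$;
- the total time satisfies $T\le\exp(\varepsilon^{-\beta})$.

Then every such path from action $a\in D$ to action $b\in D$ uses fuel at least $d^\sharp(a,b)-o(1)$.

We need the following form of Pöschel's normal form lemma [12]; see also [13].

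*Lemma 2:* There are $c,C,s_0>0$, depending only on $H_0$ and on the analyticity width and bound of $f_\varepsilon$, with the following property. Let $L$ be a subspace spanned by integer vectors, and suppose

$$K\ge C,\qquad 0<\alpha\le c,\qquad r=c\alpha/K,\qquad \varepsilon\le cr^2.$$

Let $\mathcal R$ be a set of actions near $\bar D$ on which $|k\cdot\omega|\ge\alpha$ for all integer $k\notin L$ with $|k|\le K$. Then there is a real analytic symplectic map $\Psi$ on the complex neighbourhood of $\mathcal R\times\mathbb T^n$ of widths $(r,s_0)$ such that

$$|\Psi-\mathrm{id}|\le C\varepsilon/r^2,\qquad \tilde H\circ\Psi=H_0+Z+Y.$$

Here $Z$ contains only harmonics $k\in L$, and $|Y|\le C\varepsilon e^{-cK}$.

*Proof of Theorem 2* We may assume that the fuel is at most $d^\sharp(a,b)+1$. Fix $\eta>0$ and the function $\varphi$ of (F2).

**Step 1: projection onto a resonance.** For a subspace $L$ let $\Pi_L$ be the Euclidean projection onto $L$, and put $\rho_L(I)=|\Pi_L\omega(I)|$.

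If $\rho_L(I)$ is small, then $L$ is almost orthogonal to $\omega(I)$, so $S$ is uniformly definite on $L$. Thus $H_0$ has a unique critical point $\pi_L(I)$ on $I+L$ near $I$. At this point $\omega\perp L$. The implicit function theorem and Taylor's formula give

$$|\pi_L(I)-I|\le C\rho_L(I),\qquad D\pi_L(I)=P_L(\pi_L(I)), \tag{7}$$

$$c_1\rho_L(I)^2\le|H_0(I)-H_0(\pi_L(I))|\le c_2\rho_L(I)^2. \tag{8}$$

The constants are independent of $L$. Put $\Gamma=\sqrt{6c_2/c_1}$. For $L=\{0\}$, $\pi_L$ is the identity.

**Step 2: scales adapted to the path.** Set

$$K=\varepsilon^{-2\beta},\qquad \lambda_j=\varepsilon^{1/20}K^{(n+3)j}\quad(0\le j\le n).$$

Then $\lambda_n=\varepsilon^{1/40}\to0$, and $Te^{-cK}$ is smaller than every power of $\varepsilon$.

Let $\mathcal L_j$ be the family of $j$-dimensional subspaces spanned by integer vectors of length at most $K$. Put $\rho_j=\min_{L\in\mathcal L_j}\rho_L$, so that $\rho_0=0$ and $\rho_n=|\omega|$.

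Take $\delta_0=\lambda_0$ and $\delta_n=\lambda_n$. For $1\le j<n$ consider the candidates $\delta=\lambda_j(2\Gamma)^m\le K\lambda_j$, $m=0,1,\dots$. There are at least $c\log K$ of them, and the intervals $[\delta,\Gamma\delta]$ are disjoint. We can therefore choose $\delta_j\in[\lambda_j,K\lambda_j]$ such that

$$\text{the fuel spent while }\delta_j\le\rho_j\le\Gamma\delta_j\text{ is }O(1/\log K). \tag{9}$$

**Step 3: episodes.** The *type* of a point is the largest $j<n$ with $\rho_j\le\delta_j$. We divide the path into consecutive episodes. An episode that begins at a point of type $j$ is assigned a space $L\in\mathcal L_j$ attaining $\rho_j$ there. It ends when the first of the following events occurs:

- an *ascent*, meaning $\rho_i\le\delta_i$ for some $i>j$;
- an *exit*, meaning $\rho_L=\Gamma\delta_j$ without an ascent;
- the end of the path.

An episode of type zero cannot exit. Throughout an episode the action lies in

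$$\mathcal R=\{\rho_L\le\Gamma\delta_j,\ \rho_{j+1}\ge\delta_{j+1}\}.$$

Let $k\notin L$ be an integer vector with $|k|\le K$. Independent integer vectors have Gram determinant at least one, so $\operatorname{dist}(k,L)\ge K^{-j}$. Projecting $\omega$ onto $L+\mathbb Rk$ gives

$$\rho_{j+1}\le\rho_L+K^j\big(|k\cdot\omega|+K\rho_L\big).$$

Hence on $\mathcal R$, for small $\varepsilon$,

$$|k\cdot\omega|\ge K^{1-n}\delta_{j+1}-(K+1)\Gamma\delta_j\ge K^3\lambda_j=:\alpha. \tag{10}$$

Any other $L'\in\mathcal L_j$ has a generator outside $L$, so $\rho_{L'}\ge\alpha/K>\Gamma\delta_j$. Thus $\rho_j=\rho_L$ during the episode.

Lemma 2 applies with $r\ge\varepsilon^{1/20}$. Cauchy's estimates show that $\Psi$ has a near-identity inverse around $\mathcal R\times\mathbb T^n$. Its action component $\hat I(x)$ satisfies

$$|\hat I-I|+|D\hat I-DI|\le\varepsilon^{1/2},\qquad D\hat I\,X_{\tilde H}\in L+O(e^{-cK}). \tag{11}$$

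Write $z(x)=\pi_L(\hat I(x))$. By (7) and (11),

$$Dz\,X_{\tilde H}=O(e^{-cK}). \tag{12}$$

**Step 4: progress during an episode.** By (7) and (11), $Dz\,\xi$ lies within $o(1)$ of $P_L(z)B(z)$. Since $L\perp\omega(z)$, this set is contained in $B^\sharp(z)$ by (5). Also $|z-I|\le C\delta_j$. Integrating $d\varphi(z)$ along (6), we find that over an episode of type $j$

$$\Delta\varphi(I)\le(1+\eta+o(1))\,\Delta\mu+Ce^{-cK}\Delta t+C\delta_j. \tag{13}$$

It remains to bound the sum of the terms $\delta_j$.

**Step 5: cost of an exit.** Define $E(x)=\tilde H(x)-H_0(z(x))$. By (12), its derivative along $X_{\tilde H}$ is $O(e^{-cK})$. Since $\omega(z)\perp L$, we have $\omega(z)^TP_L(z)=\omega(z)^T$. Therefore

$$DE=\omega(I)^TDI-\omega(z)^TD\hat I+O(\varepsilon)=O(\delta_j).$$

Moreover,

$$E=H_0(I)-H_0(\pi_L(I))+O(\varepsilon^{1/2}),\qquad \varepsilon^{1/2}=o(\delta_j^2).$$

An exiting episode contains a last passage from $\rho_L=\delta_j$ to $\rho_L=\Gamma\delta_j$. By (8), $|E|\le2c_2\delta_j^2$ at the beginning of this passage and $|E|\ge5c_2\delta_j^2$ at its end. The time term in (6) changes $E$ by only $o(\delta_j^2)$. The passage therefore uses fuel at least $c\delta_j$. All of this fuel is counted in (9), because $\rho_j=\rho_L$.

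**Step 6: summation.** Group the episodes into runs, each ending with an exit or with the end of the path. Types strictly increase within a run. Together with Step 5, this shows that there are finitely many episodes.

Since $\delta_{j+1}\ge2\delta_j$, the sum of the $\delta_j$ in a run is at most twice its last term. By Step 5 and (9), the runs ending with an exit contribute $O(1/\log K)$ in total. The remaining run contributes at most $2\delta_{n-1}$. Summing (13) gives

$$d^\sharp(a,b)-\eta\le(1+\eta+o(1))\,\mu_{\rm total}+o(1).$$

As $\eta$ is arbitrary, the theorem follows. □

## IV. TRANSFERS ALONG NUMERICAL RESONANCES

For $a,b\in D$ define

$$W(a,b)=\lim_{T\to\infty}\limsup_{h\to0}\sup_{x,y}J_h(x,y;T),$$

$$W^\sharp(a,b)=\lim_{\tau\to\infty}\limsup_{h\to0}\sup_{x,y}J_h(x,y;\tau/\varepsilon),$$

where the suprema are over $I(x)=a$ and $I(y)=b$. Both functions satisfy the triangle inequality, and $W^\sharp\le W$.

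### A. Transfers in bounded time

*Lemma 3:* For each compact $D'\subset D$ there are $C,r_0>0$ with the following property. For every $\eta>0$ there are $T,h_0$ such that

$$J_h(x,y;T)\le C|I(x)-I(y)|+\eta$$

whenever $h<h_0$, both actions lie in $D'$, and their distance is at most $r_0$. The same bound holds for $J$.

*Proof* See the Appendix. □

In particular, $W$ and $W^\sharp$ are locally Lipschitz and vanish on the diagonal.

*Proposition 1:* $W\le d$. Also $\lim_{T\to\infty}J(x,y;T)\le d(I(x),I(y))$.

*Proof* Let $w=\partial_pI(I,\theta)u$ with $\|u\|\le1$, and let $\lambda>0$ be small. Use Lemma 3 to reach $(I,\theta)$ from any point of its torus at arbitrarily small cost. Apply the force $\bar uu$ for time $\lambda/\bar u$, rounded to the grid. Up to errors vanishing with $h$, this costs at most $\lambda$ and changes the action by $\lambda w+O(\lambda^2)$. Another use of Lemma 3 gives

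$$W(I,I+\lambda w)\le\lambda+O(\lambda^2).$$

Thus the differential of $W(a,\cdot)$ is at most one on $B(I)$ wherever it exists, and (F1) gives $W\le d$. The argument for (1) is identical. □

### B. Sliding along a resonance

Call $I_*\in\Sigma_k$ *simple* if the only integer vectors orthogonal to $\omega(I_*)$ are the multiples of $k$. Almost every point of $\Sigma_k$ is simple. Indeed, if $k$ and $\ell$ are independent and orthogonal to $\omega$, then $Sk$ and $S\ell$ are independent, so each double resonance has codimension two.

Near a simple point put $\pi=\pi_{\mathbb Rk}$, and introduce

$$I=\pi(I)+\sqrt\varepsilon\,\zeta k,\qquad \psi=k\cdot\theta,\qquad \sigma=\sqrt\varepsilon\,t.$$

Write $s=k^TS(I_*)k\ne0$ and $U=U_k(I_*,\cdot)$. The next lemma is a version of the classical pendulum approximation [14].

*Lemma 4:* Consider a sequence of uncontrolled numerical orbits with $h\to0$. Suppose that their initial values of $\pi(I)$ tend to a simple point $I_*$, and that their initial values of $(\psi,\zeta)$ converge. On every bounded interval of $\sigma$:

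(i) $(\psi,\zeta)$ converges uniformly to a solution of

$$d\psi/d\sigma=s\zeta,\qquad d\zeta/d\sigma=-U'(\psi); \tag{14}$$

(ii) $\pi(I)$ changes by $o(\sqrt\varepsilon)$;

(iii) if the limit solution has $\psi(\sigma_1)=k\cdot\theta_*$ for some $\sigma_1>0$ and $\theta_*\in\mathbb T^n$, there are steps at which $\sigma\to\sigma_1$ and $\theta\to\theta_*$.

*Proof* See the Appendix. □

*Proposition 2:* If $k$ is active, then $W^\sharp(a,b)$ is at most the length of any $C^1$ curve in $\Sigma_k$ from $a$ to $b$, measured with the unit balls $P_k(I)B(I)$.

*Proof* Put $\varphi=W^\sharp(a,\cdot)$. Almost every $I_*\in\Sigma_k$ is simple, has nonconstant $U$, and is a differentiability point of $\varphi|_{\Sigma_k}$. Fix such a point. By (F1) it suffices to prove

$$d\varphi(I_*)\,P_kw\le1,\qquad w=\partial_pI(I_*,\theta_*)u_*, \tag{15}$$

for a dense set of pairs $(\theta_*,u_*)$ with $\|u_*\|\le1$.

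Write $w=P_kw+\chi k$ and $\psi_*=k\cdot\theta_*$. By Lemma 1 and analyticity, we may assume $\chi\ne0$ and $U'(\psi_*)\ne0$. Choose a small $\zeta_*$ such that

- $0<\zeta_*/\chi<\bar u/4$;
- $s\zeta_*^2/2+U(\psi_*)$ is a regular value of $U$ strictly between its minimum and maximum.

The orbit of (14) through $(\psi_*,\zeta_*)$ is then a closed libration, symmetric under $\zeta\mapsto-\zeta$. At a positive time it crosses $\psi=\psi_*$ transversally, at $\zeta=-\zeta_*$.

Choose a small closed neighbourhood $\mathcal N$ of $(\psi_*,\zeta_*)$. Every orbit of (14) starting in $\mathcal N$ then crosses $\psi=\psi_*$, within a bounded positive time, at a point with $|\zeta+\zeta_*|<|\zeta_*|/2$.

We now define a cycle starting from a state with $(\psi,\zeta)\in\mathcal N$. First coast to the step near this crossing supplied by Lemma 4(iii). Then apply, for one step,

$$u=\frac{m\sqrt\varepsilon}{h}\,u_*,\qquad m=\frac{\zeta_*-\zeta}{\chi}.$$

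Here $\zeta_*/\chi\le m\le3\zeta_*/\chi$. The force is admissible because $\sqrt\varepsilon\le h$. By (2), this step changes $I$ by $m\sqrt\varepsilon(w+o(1))$ and $\theta$ by $O(h)$.

Consequently the cycle returns $(\psi,\zeta)$ to within $o(1)$ of $(\psi_*,\zeta_*)$, and so to $\mathcal N$. It lasts $O(\varepsilon^{-1/2})$ and satisfies

$$\text{fuel}\le m\sqrt\varepsilon,\qquad \Delta\pi=m\sqrt\varepsilon\,\big(P_kw+o(1)\big). \tag{16}$$

The errors tend to zero as $h\to0$ and $\pi(I)\to I_*$, uniformly over $\mathcal N$. Otherwise a sequence violating them would have a subsequence to which Lemma 4 applies.

Fix $\eta>0$, then a sufficiently small $\lambda>0$, and let $h\to0$. By Lemma 3 we can reach $(I_*+\sqrt\varepsilon\zeta_*k,\theta_*)$ from the torus $I_*$ at arbitrarily small cost. Repeat the cycle until the sum of the quantities $m\sqrt\varepsilon$ first exceeds $\lambda$.

During these cycles $\pi(I)$ stays within $C\lambda$ of $I_*$, so (16) remains valid with relative error at most $\eta$. The total time is $O(\lambda/\varepsilon)$ and the fuel is at most $\lambda+o(1)$. The final action is within $\eta\lambda+o(1)$ of $I_*+\lambda P_kw$.

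Let $I(\lambda)$ be a smooth curve in $\Sigma_k$ leaving $I_*$ with velocity $P_kw$. A final correction by Lemma 3 gives

$$W^\sharp(I_*,I(\lambda))\le\lambda+o(\lambda).$$

The triangle inequality now proves (15). □

*Proposition 3:* If $f$ is rich, then $W^\sharp\le d^\sharp$.

*Proof* Let $I$ be a differentiability point of $\varphi=W^\sharp(a,\cdot)$. By Proposition 1, $d\varphi\le1$ on $B(I)$.

Take $w\in B(I)$ and a unit vector $\kappa\perp\omega(I)$. Choose active vectors $k_m$ with $k_m/|k_m|\to\kappa$. Since $S\kappa\ne0$, the hypersurfaces $\Sigma_{k_m}$ converge in $C^1$, near $I$, to $\{\kappa\cdot\omega=0\}$. Their unit balls $P_{k_m}B$ converge to $P_\kappa B$.

Take a short smooth curve $I(\lambda)$ in the limiting hypersurface, leaving $I$ with velocity $P_\kappa w$. It is a $C^1$ limit of curves in $\Sigma_{k_m}$. Proposition 2 and the continuity of $\varphi$ give

$$\varphi(I(\lambda))-\varphi(I)\le\lambda+o(\lambda).$$

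Hence $d\varphi\le1$ on every set in the union (4), and so on $B^\sharp(I)$. Apply (F1). □

### C. Proof of Theorem 1 and genericity

*Proof of Theorem 1* Along (1) we have $\dot I\in\|u\|B(I)$. This gives the lower bound in (a), and Proposition 1 gives the limit.

For (b), take the function $\varphi$ of (F2) for $d$. By Assumption 2, one step increases $\varphi(I)$ by at most

$$(1+\eta+O(h))\,h\|u_i\|+Ch\varepsilon.$$

Summing, and using $\varepsilon T_h\to0$, gives $\liminf J_h\ge d$. Proposition 1 gives the opposite bound.

For (c), let $\hat x_i$ be the image of $x_i$ under the time-$h$ flow of $\tilde H$. Then

$$x_{i+1}-\hat x_i=h(0,u_i)+O\big(h^2\|u_i\|+e^{-c/h}\big).$$

Follow the flow from $x_i$ to $\hat x_i$, and then the straight segment to $x_{i+1}$. On the segment keep $t$ constant and increase $\mu$ by $h\|u_i\|+e^{-c/(2h)}$. There $\xi=(0,v)+o(1)$ with $\|v\|\le1$, so the resulting path satisfies the hypotheses of Theorem 2. The additional fuel is at most $(T_h/h)e^{-c/(2h)}=o(1)$. This proves (c).

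In case (d), $\limsup J_h\le W^\sharp\le d^\sharp$ by Proposition 3, and (c) completes the proof. □

Let $\mathcal F$ be the Banach space of real analytic functions $F(q)$ that are bounded on a fixed bounded complex neighbourhood of the configurations under consideration. Adding $-h^{\nu+1}F(q_i)$ to a discrete Lagrangian gives another variational integrator of order at least $\nu$, with $f$ replaced by $f+F$.

*Proposition 4:* For every $f$, the function $f+F$ is rich for all $F\in\mathcal F$ outside a countable union of proper closed affine subspaces.

*Proof* Fix $k$ and $I\in\Sigma_k$. Let $m_\psi$ be the image of the uniform probability measure on $\{k\cdot\theta=\psi\}$ under $\theta\mapsto q(I,\theta)$. Each $m_\psi$ is supported on a Lebesgue null set. By Lemma 1, their average over $\psi$ is not. Hence these measures are not all equal, and some polynomial $F$ has nonconstant mean $\int F\,dm_\psi$.

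The functions $F$ for which the resonant mean of $f+F$ is constant at $I$ therefore lie in a proper closed affine subspace. Exclude one such subspace for one point of each connected component of each $\Sigma_k$. For every remaining $F$, on each component, some nonconstant resonant harmonic has a coefficient that is not identically zero. By analyticity that coefficient is nonzero almost everywhere on the component. Thus every $k$ is active. □

## V. EXAMPLE

A single active resonance is enough to produce a gap. Consider $H=\frac12|p|^2+V(q)$, with the Euclidean fuel norm and

$$V=\tfrac12(q_1^2+\Omega^2q_2^2)+g\,(q_1^2q_2+2q_2^3),\qquad \Omega=1+\tfrac{2275}{12}g^2. \tag{17}$$

This is an integrable Hénon–Heiles potential [17]. After a rotation by $45^\circ$, the components of $\nabla V$ have quadratic parts

$$\frac g{\sqrt2}\big((q_1\pm q_2)^2+5q_2^2\big).$$

For $g<0$ they are concave, as required in [1, Assumption 4]. We use the forced variational midpoint model, as in [1, Sec. IV]:

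$$q_{i+1}=q_i+\tfrac h2(p_i+p_{i+1}),\qquad p_{i+1}=p_i-h\nabla V\big(\tfrac{q_i+q_{i+1}}2\big)+hu_i. \tag{18}$$

Both this model and the fuel norm are invariant under rotations.

Write $r_j=\sqrt{2I_j}$. Let $a$ and $b$ be the actions with $(r_1,r_2)=(1,4)$ and $(7,2)$. Let $D$ be a bounded open convex set containing them, with closure in the open positive quadrant.

*Theorem 3:* For every sufficiently small $g\ne0$, the system (17) and the model (18) satisfy Assumptions 1 and 2. There are $\tau,h_0>0$ such that, for all states $x,y$ with actions $a,b$,

$$J_h(x,y;T)<\tfrac12\inf_{T'}J(x,y;T')\qquad\text{whenever }h<h_0,\ T\ge\tau h^{-2}.$$

*Proof* **Integrability.** Differentiation shows that

$$G=(4-\Omega^2)(p_1^2+q_1^2)+4g\big[p_1(q_1p_2-q_2p_1)+q_1^2q_2\big]+g^2(q_1^4+4q_1^2q_2^2)$$

is conserved. At $g=0$ we have $(H,G)=(I_1+I_2,6I_1)$, and these functions are independent. The Liouville–Arnold construction therefore gives action-angle coordinates near $\bar D\times\mathbb T^2$ that are analytic also in $g$.

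**Frequencies.** Substitute $q=(r_1\cos\theta_1,r_2\cos\theta_2)+gq^{(1)}+O(g^2)$ into $\ddot q=-\nabla V$. At first order there is no frequency shift, and

$$q^{(1)}_1=r_1r_2\big[\tfrac13\cos(\theta_1+\theta_2)-\cos(\theta_1-\theta_2)\big],$$

$$q^{(1)}_2=-\tfrac12r_1^2-3r_2^2+\tfrac16r_1^2\cos2\theta_1+r_2^2\cos2\theta_2 .$$

This holds up to harmonics $e^{i\ell\cdot\theta}$ with $\ell_1+\ell_2=\pm1$, which affect neither calculation below. Comparing the coefficients of $\cos\theta_j$ at second order gives

$$\omega_1=1-g^2\big(\tfrac56I_1+\tfrac{20}3I_2\big)+O(g^3),\qquad \omega_2=\Omega-g^2\big(\tfrac{20}3I_1+30I_2\big)+O(g^3).$$

For $k=(1,-1)$ we obtain

$$k\cdot\omega=\tfrac{35}6g^2\big(I_1+4I_2-\tfrac{65}2\big)+O(g^3),\qquad k^TSk=-\tfrac{35}2g^2+O(g^3).$$

Since $\omega^\perp$ is spanned by $k+O(g^2)$, Assumption 1 holds. As $g\to0$, the curve $\Sigma_k$ converges in $C^1$ to the line $I_1+4I_2=65/2$, which passes through $a$ and $b$.

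**The resonance is active.** The midpoint rule satisfies Assumption 2 with $\nu=2$ and [5, Ch. IX]

$$f=-\tfrac1{24}\big(p^T\nabla^2V\,p+|\nabla V|^2\big).$$

On $\Sigma_k$ all orbits are periodic, with frequency $\varpi=\omega_1=\omega_2$, and $U_k$ is the time average of $f$. We have

$$\tfrac d{dt}(p\cdot\nabla V)=p^T\nabla^2V\,p-|\nabla V|^2,$$

so $U_k=-\frac1{12}\langle|\ddot q|^2\rangle$.

The average $\langle|\dot q|^2\rangle$ is independent of $\psi$, because $\oint p\,dq$ has the same value on homologous cycles of a Lagrangian torus. Expanding $q=\sum_mq_{[m]}e^{im\varpi t}$ gives

$$\langle|\ddot q|^2\rangle=\varpi^2\langle|\dot q|^2\rangle+\varpi^4\sum_m(m^4-m^2)|q_{[m]}|^2 .$$

The terms with $|m|\le1$ vanish, and those with $|m|\ge3$ sum to $O(g^4)$. From $q^{(1)}$, taking $\theta_2=\varpi t$,

$$2q_{[2]}=g\big(\tfrac13r_1r_2e^{i\psi},\ \tfrac16r_1^2e^{2i\psi}+r_2^2\big)+O(g^2).$$

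Consequently

$$U_k(I,\psi)=\text{const}(I)-\tfrac16g^2r_1^2r_2^2\cos2\psi+O(g^3),$$

and $k$ is active.

**The two costs.** As $g\to0$, the ball $B(I)$ tends to the ellipse with semi-axes $r_1,r_2$. In the coordinates $(r_1,r_2)$ this defines the Euclidean metric. Hence

$$\liminf_{g\to0}d(a,b)\ge|(7,2)-(1,4)|=\sqrt{40}.$$

The projection $P_k$ preserves $w_1+w_2$, whose maximum over this ellipse is $\sqrt{2(I_1+I_2)}$. In the limiting projected metric, the segment from $a$ to $b$ therefore has length

$$\int\frac{d(I_1+I_2)}{\sqrt{2(I_1+I_2)}}=\sqrt{53}-\sqrt{17}.$$

By Proposition 1, joining $a$ and $b$ to $\Sigma_k$ costs $O(|g|)$. Proposition 2 now gives

$$\limsup_{g\to0}W^\sharp(a,b)\le\sqrt{53}-\sqrt{17}<3.158<3.162<\tfrac12\sqrt{40}.$$

The result follows from Theorem 1(a), the definition of $W^\sharp$, and the monotonicity of $J_h$ in $T$. □

*Remark 3:* By Theorem 1(c), uncontrolled trajectories of this model cannot pass between two fixed distinct tori of $D$ within time $\exp(h^{-\gamma})$ when $h$ is small. Nevertheless, no control of the physical system, with or without feedback, performs the transfer within $D$ using even twice the discrete optimal fuel. A feasible descent method such as that of [1] cannot detect this, since the cheap trajectory satisfies the discrete dynamics exactly.

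## VI. CONCLUSION

In this paper we identify the long-horizon limit of minimum-fuel control for generic symplectic discretizations of fully actuated, analytic, quasi-convex integrable systems. The computed cost is asymptotically correct for $T\ll h^{-\nu}$. For $h^{-\nu}\ll T\le\exp(h^{-\gamma})$ it converges to the integrator-independent distance $d^\sharp$. The proof provides a sharp fuel bound for controlled nearly integrable systems and explicit cycles that attain it.

The results concern global optimal values for the fuel cost, and do not cover quadratic tracking costs or the crossover range $T\asymp h^{-\nu}$. We prove richness for generic variational integrators, but not for any particular standard scheme. The gap for the midpoint model in Theorem 3 does not require it.

## APPENDIX

*Proof of Lemma 1* The identity follows from $X_{I_j}=\partial_{\theta_j}$. Suppose that $\partial_\theta q$ is singular everywhere on a torus. On an open set where its rank is maximal, there is a smooth nonvanishing tangent field of the form $Y=(0,v)$. The bracket $[Y,X_H]$ is also tangent to the torus, and its $q$-component is $H_{pp}v$. The symplectic product of these two tangent fields is $\pm v^TH_{pp}v\ne0$. This is impossible on a Lagrangian torus. □

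*Proof of Lemma 3* The linearization of (1) along any free orbit is controllable on $[0,1]$, because $H_{pp}$ is invertible and every momentum is actuated. For each initial state there is thus a $2n$-dimensional space of smooth controls on which the endpoint map has invertible derivative at zero.

Sample these controls on the grid. By (2), the endpoint map after $\lfloor1/h\rfloor$ steps converges to the exact one in $C^1$, locally uniformly in the initial state. Let $\phi$ be the exact uncontrolled time-one map. The inverse function theorem and compactness give $C,r_1>0$ such that

$$J_h(x,y;1)\le C\big(|y-\phi(x)|+h\big)\qquad\text{if }|y-\phi(x)|\le r_1. \tag{19}$$

This holds for actions in a compact neighbourhood of $D'$. The state and input constraints are satisfied when $r_1$ and $h$ are small.

Nonresonant tori are dense, because each $\Sigma_k$ is a hypersurface. Choose finitely many whose actions form an $\eta'$-net of $D'$. By (19), we can move from $x$ to one of them, with action $I'$, at cost $O(\eta'+h)$.

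The flow on each chosen torus is minimal. Within a time bounded in terms of $\eta'$ and the net, its angle comes within $\eta'$ of $\theta(y)-\omega(I')$. The numerical orbit follows it with error $O(h)$ over this bounded time. A second use of (19) reaches $y$ at cost $C(|I(x)-I(y)|+\eta')+O(h)$. Choose $\eta'$ small and then $h$ small. The same proof applies to (1). □

*Proof of Lemma 4* Regard each numerical orbit as a succession of arcs of $\tilde H$, separated by jumps of size $O(e^{-c/h})$. Over a time $O(\varepsilon^{-1/2})$ the sum of the jumps is smaller than every power of $h$, so it is negligible in the integral identities below.

Since $\dot I=O(\varepsilon)$, the action changes by $O(\sqrt\varepsilon)$. Thus $I\to I_*$ uniformly and $\zeta$ stays bounded. For an integer vector $\ell\notin\mathbb Zk$,

$$\frac d{dt}e^{i\ell\cdot\theta}=i\big(\ell\cdot\omega(I_*)+o(1)\big)e^{i\ell\cdot\theta},\qquad \ell\cdot\omega(I_*)\ne0.$$

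Hence $\int e^{i\ell\cdot\theta}d\sigma\to0$, uniformly over subintervals. Approximation by trigonometric polynomials gives

$$\int\big(A(\theta)-\bar A(\psi)\big)\,d\sigma\to0 \tag{20}$$

for every continuous $A$, where $\bar A(\psi)$ is its mean over $\{k\cdot\theta=\psi\}$.

The mean of $\partial_\theta f(I_*,\cdot)$ is $kU'(\psi)$. Therefore

$$I(\sigma)-I(0)=-\sqrt\varepsilon\Big(k\int_0^\sigma U'(\psi)\,d\sigma'+o(1)\Big).$$

Since $D\pi\,k=0$, this proves (ii), and it gives the integral form of the second equation in (14) up to $o(1)$. Also

$$\frac{d\psi}{d\sigma}=\frac{k\cdot\omega(I)+O(\varepsilon)}{\sqrt\varepsilon}=s\zeta+o(1).$$

Gronwall's inequality in the slow time $\sigma$ proves (i).

For (iii), take $A\ge0$ supported in a small ball about $\theta_*$, with $A(\theta_*)>0$. By (i) and (20), its integral over any fixed short interval around $\sigma_1$ has a positive limit. The orbit therefore visits the ball during that interval, and at the nearest step its angle differs by $O(h)$. Shrinking the ball and the interval sufficiently slowly proves the claim. □
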